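\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{mathtools,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{microtype,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}

\begin{document}

\title{A Short Proof of the Limit Theorems for Online Expectile Estimation\\ under Short and Long Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
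\maketitle

\begin{abstract}
An expectile of a stationary time series can be estimated in one pass by stochastic gradient descent with a constant learning rate. Lee, Zummo and Wu proved that the last iterate is asymptotically Gaussian as the learning rate vanishes, under both short and long memory, and found the joint long-memory limit at several levels. We give a short proof of all three theorems. Contraction and the ergodic theorem show that the estimation error agrees, to first order, with an exponential moving average of the scores with deterministic weights. The martingale central limit theorem then gives each limit. The proof needs no stationary solution of the nonlinear recursion, no localization bound, no random transition products and no functional limit theorem. It also needs fewer hypotheses. Conditional anti-concentration is replaced by the absence of an atom at the expectile, and the long-memory innovations need two moments and no density.
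\end{abstract}

\section{Introduction}

The $\tau$-expectile of a distribution minimizes a squared loss that weights the two signs of the residual by $\tau$ and $1-\tau$ \citep{NP87}. When observations arrive one at a time, a natural estimator is stochastic gradient descent (SGD) on this loss with a constant learning rate $\gamma$. \citet{LZW26} determined the law of its last iterate as $\gamma\downarrow0$ for dependent data. Their Theorem~3.1 gives a Gaussian limit at scale $\sqrt\gamma$ under short memory. Their Theorems~4.1 and~4.2 give marginal and joint Gaussian limits, at a larger scale, for linear processes with long memory.

The difficulty is that the recursion is nonlinear, and that its slopes are random and correlated with its noise. The original proof, which is the only one we know, constructs a stationary solution and localizes it, separately in each regime. It then linearizes the recursion using a conditional density bound. This leaves a sum of scores weighted by random products. The limit of that sum is obtained from the invariance principles of \citet{Wu06,Wu11} through a transfer lemma, which combines uniform approximation of the products, summation by parts, Skorokhod representation and a bound on the remote past. The joint limit takes a further tightness argument.

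We avoid these steps by reversing the comparison. We write down the expected answer, a linear filter with deterministic weights, and check that it nearly satisfies the SGD recursion over a \emph{fixed} number $m$ of steps. Over so short a block the filter hardly moves, so the random slopes enter only through their plain average. The ergodic theorem and the Cauchy--Schwarz inequality control this average, whatever its correlation with the noise. Since SGD is a contraction, an approximate solution stays close to the true one.

\paragraph{Related work.}
\emph{Constant-step stochastic approximation.}
Small-step Gaussian limits go back at least to \citet{KH81}. Freezing a slow variable while averaging the noise is the classical averaging method \citep{KY03}. Adding up local errors along a stable flow is the ``Lady Windermere's fan'' argument of numerical analysis \citep{HNW93}. Proposition~\ref{prop:linear} below combines these two ideas at the scale of the fluctuations. Among recent papers, the closest in strategy is that of \citet{ZX26}, who reduce contractive recursions with Markovian data to linear ones with additive noise, and obtain rates. \citet{Seo26} combines blockwise Gaussian comparison with contraction for uniformly ergodic Markov noise. Our reduction gives no rate, but it needs only ergodicity and therefore covers long memory.

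\emph{Dependent data.}
\citet{LW26} treat least-squares SGD with short-memory scores through random products and an invariance principle. They use blocks of fixed length to prove stability of the products. \citet{CYOB26} subtract an averaged noise sequence to obtain moment bounds under additive long-memory noise and decreasing steps. Our analysis of the filter uses two known ideas: martingale approximation of weighted sums \citep{Gordin69,Hannan79,PU06}, and reduction of a function of a long-memory linear process to its linear term by martingale projections \citep{HH97,Wu06}. We prove the versions that we need.

\paragraph{Our contributions.}
The limit laws are due to \citet{LZW26}. What is new is the proof and the weaker hypotheses.
\begin{enumerate}
\item One comparison, valid in both regimes, replaces the last iterate by a linear filter (Proposition~\ref{prop:linear}). It holds in $L^1$ on the original probability space, so several levels can be treated at no extra cost.
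\item Under short memory, the central limit theorem holds as soon as the marginal law has no atom at the expectile (Theorem~\ref{thm:short}).
\item Under long memory, the marginal and joint limits hold for innovations with finite variance, without a sixth moment or a density (Theorem~\ref{thm:long}). In both regimes the normalized mean squared error also converges (Corollary~\ref{cor:mse}).
\end{enumerate}
Beyond basic probability, the proofs use only the textbook facts listed at the start of the appendix.

\paragraph{Notation.}
We write $\|Z\|_p$ for the $L^p$ norm of a random variable, $|b|_p$ for the $\ell^p$ norm of a sequence, and $b*c$ for the convolution of two sequences. The arrow $\Rightarrow$ stands for convergence in law. Limits, including those implicit in $O$, $o$ and $\sim$, are taken as $\gamma\downarrow0$ unless another variable is indicated. We always assume $0<\gamma<1$.

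\section{Expectile SGD and Its Linear Filter}\label{sec:setup}

Let $(\varepsilon_t)_{t\in\mathbb Z}$ be i.i.d., let $\F_t:=\sigma(\varepsilon_s:s\le t)$, and let the observations be
\[
X_t=G(\varepsilon_t,\varepsilon_{t-1},\ldots),\qquad \E X_0^2<\infty,
\]
for a measurable function $G$. Every process of this form is stationary and ergodic.

\subsection{Target and recursion}

For $\tau\in(0,1)$ put $\underline\tau:=\min(\tau,1-\tau)$ and define the score $g$ by
\[
g(u):=g'(u)\,u,\qquad g'(u):=\tau\1(u\le0)+(1-\tau)\1(u>0).
\]
All difference quotients of $g$ lie in $[\underline\tau,1]$. The expectile $\theta_\tau^*$ is the unique zero of $\theta\mapsto\E g(\theta-X_0)$, and the SGD iterates are
\[
\theta_t=\theta_{t-1}-\gamma g(\theta_{t-1}-X_t),\qquad t\ge1.
\]
The initial value $\theta_0$ may be a constant or any square-integrable random variable that does not depend on $\gamma$.

\subsection{Recentering and contraction}

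Set
\[
U_t:=X_t-\theta_\tau^*,\qquad e_t:=\theta_t-\theta_\tau^*,\qquad \xi_t:=g(-U_t),\qquad a_t:=g'(-U_t),\qquad A:=\E a_0.
\]
Then $\E\xi_t=0$ and $\underline\tau\le A<1$. The error obeys $e_t=F_t(e_{t-1})$, where $F_t(x):=x-\gamma g(x-U_t)$. With $\rho:=1-\gamma\underline\tau$, the bounds on the difference quotients give
\begin{equation}\label{eq:contraction}
|F_t(x)-F_t(x')|\le\rho|x-x'|,\qquad |F_t(x)|\le|x|+|U_t|.
\end{equation}
We need only one condition at the kink of $g$.

\begin{assumption}[No atom at the target]\label{ass:atom}
$\Prob(X_0=\theta_\tau^*)=0$.
\end{assumption}

\subsection{Comparison with a linear filter}

Let $q:=1-\gamma A$. Define $w_j:=\gamma q^j$ for $j\ge0$ and $w_j:=0$ for $j<0$, so that
\begin{equation}\label{eq:weights}
|w|_2^2=\frac{\gamma^2}{1-q^2}\sim\frac{\gamma}{2A}.
\end{equation}
The \emph{filter} is the stationary process
\begin{equation}\label{eq:filter}
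y_t:=-\sum_{j\ge0}w_j\xi_{t-j},\qquad\text{which satisfies}\qquad y_t=y_{t-1}-\gamma(\xi_t+Ay_{t-1}).
\end{equation}

\begin{proposition}[Linear representation]\label{prop:linear}
Suppose Assumption~\ref{ass:atom} holds. Let $v=v(\gamma)>0$ and $n=n(\gamma)$ satisfy
\[
v\to0,\qquad \gamma=o(v),\qquad \|y_0\|_2=O(v),\qquad \rho^n=o(v).
\]
Then $\|e_n-y_n\|_1=o(v)$.
\end{proposition}

The proof, in Appendix~\ref{app:linear}, runs $m$ steps of SGD from $y_0$. The result misses $y_m$ by about $m\gamma\,y_0(\bar a_m-A)$, where $\bar a_m:=m^{-1}\sum_{t=1}^ma_t$. The same $m$ steps remove a fraction of about $m\gamma\underline\tau$ of any earlier discrepancy. The accumulated error is therefore at most of order $v\|\bar a_m-A\|_2$, and $m$ is arbitrary.

\section{Short-Memory Processes}\label{sec:short}

We first find the limit of the filter and then pass to the last iterate.

\subsection{Short-memory condition and the filter}

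Let $X_k^{\{0\}}$ be obtained from $X_k$ by replacing $\varepsilon_0$ with a copy independent of all the innovations. The physical dependence coefficients of \citet{Wu05} are $\delta_{X,2}(k):=\|X_k-X_k^{\{0\}}\|_2$.

\begin{assumption}[Short memory]\label{ass:short}
$\sum_{k\ge0}\delta_{X,2}(k)<\infty$.
\end{assumption}

\begin{lemma}[The filter under short memory]\label{lem:short}
Under Assumption~\ref{ass:short}, the series $\Omega_g:=\sum_{h\in\mathbb Z}\Cov(\xi_0,\xi_h)$ converges absolutely, and
\[
\frac{\E y_0^2}{\gamma}\to\frac{\Omega_g}{2A},\qquad \frac{y_0}{\sqrt\gamma}\Rightarrow\N\Big(0,\frac{\Omega_g}{2A}\Big).
\]
\end{lemma}

\subsection{Central limit theorem for the last iterate}

\begin{theorem}[Short-memory limit]\label{thm:short}
Suppose Assumptions~\ref{ass:atom} and~\ref{ass:short} hold. Let $n=n(\gamma)$ satisfy $(1-\gamma\underline\tau)^n=o(\sqrt\gamma)$, as is the case when $n\gamma\ge\nu\log(1/\gamma)$ for some $\nu>1/(2\underline\tau)$. Then
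\[
\frac{\theta_n-\theta_\tau^*}{\sqrt\gamma}\Rightarrow\N\Big(0,\frac{\Omega_g}{2A}\Big).
\]
\end{theorem}

The lemma and the theorem are proved in Appendix~\ref{app:short}.

\begin{remark}[Hypotheses]
Theorem~3.1 of \citet{LZW26} assumes that $\Prob(a<U_t\le b\mid\F_{t-1})\le\overline f\,(b-a)$ for a constant $\overline f$ and all $a<b$. Taking expectations with $b=0$ and letting $a\uparrow0$ gives Assumption~\ref{ass:atom}. Their theorem is thus contained in Theorem~\ref{thm:short}, and so is their extension to random initial values.
\end{remark}

\section{Long-Memory Processes}\label{sec:long}

Here the filter of the scores can be replaced by a filter of the observations, which is a weighted sum of independent innovations.

\subsection{Linear input and the Gaussian limit}

\begin{assumption}[Long memory]\label{ass:long}
$X_t=\sum_{j\ge0}c_j\varepsilon_{t-j}$, where $\E\varepsilon_0=0$, $\E\varepsilon_0^2=1$, and $c_j\sim j^{-\beta}\ell(j)$ as $j\to\infty$ for some $\beta\in(1/2,1)$ and some positive slowly varying function $\ell$.
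\end{assumption}

Put $H:=3/2-\beta$ and $s_\gamma:=\gamma^{\beta-1/2}\ell(1/\gamma)$. Because $1/2<\beta<1$,
\begin{equation}\label{eq:scale}
s_\gamma\to0,\qquad \sqrt\gamma=o(s_\gamma).
\end{equation}
Let $\mathbb B$ be a standard two-sided Brownian motion, and write $x_+^{-\beta}:=x^{-\beta}\1(x>0)$. For a bounded integrable function $f$ on $[0,\infty)$, let
\begin{equation}\label{eq:fbm}
\int_0^\infty f\,dB_H:=\int_\R\Big(\int_0^\infty f(s)(s-u)_+^{-\beta}\,ds\Big)\,d\mathbb B(u).
\end{equation}
The choice $f=\1_{[0,t]}$ gives the fractional Brownian motion $B_H(t)$ in the normalization used by \citet{LZW26}, and \eqref{eq:fbm} is the usual Wiener integral against it. Let $\sigma_H^2:=\E B_H(1)^2$.

Fix levels $\tau_1,\ldots,\tau_d\in(0,1)$, and run SGD at each of them with the same data and the same $\gamma$. An index $i$ marks the objects of Section~\ref{sec:setup} at level $\tau_i$. Define
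\[
Y_i:=A_i\int_0^\infty e^{-A_is}\,dB_H(s),\qquad
\Sigma^H_{ij}:=\sigma_H^2H\Gamma(2H)\,\frac{A_iA_j(A_i^{1-2H}+A_j^{1-2H})}{A_i+A_j}.
\]

\subsection{The filter under long memory}

Let $L:=A\sum_{j\ge0}w_jX_{-j}$, and let $L_i$ be this variable at level $\tau_i$.

\begin{lemma}[Filtered observations]\label{lem:observations}
Under Assumption~\ref{ass:long}, the vector $(Y_i)_{i\le d}$ has law $\N(0,\Sigma^H)$, and
\[
\frac{\E[L_iL_j]}{s_\gamma^2}\to\Sigma_{ij}^H,\qquad \Big(\frac{L_i}{s_\gamma}\Big)_{i\le d}\Rightarrow\N(0,\Sigma^H).
\]
\end{lemma}

\begin{lemma}[Reduction to the linear term]\label{lem:reduction}
Under Assumptions~\ref{ass:atom} and~\ref{ass:long}, $\|y_0-L\|_2=o(s_\gamma)$.
\end{lemma}

\subsection{Marginal and joint limits for the last iterate}

\begin{theorem}[Long-memory limit]\label{thm:long}
Suppose Assumption~\ref{ass:long} holds, and Assumption~\ref{ass:atom} holds at each level. Let $n=n(\gamma)$ satisfy $\max_i(1-\gamma\underline\tau_i)^n=o(s_\gamma)$, as is the case when $n\gamma\ge\nu\log(1/\gamma)$ for some $\nu>(\beta-1/2)/\min_i\underline\tau_i$. Then
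\[
\Big(\frac{\theta_n^{(i)}-\theta_{\tau_i}^*}{s_\gamma}\Big)_{i\le d}\Rightarrow(Y_i)_{i\le d}.
\]
In particular, at a single level the limit is $\N\big(0,\sigma_H^2H\Gamma(2H)A^{2-2H}\big)$.
\end{theorem}

The two lemmas and the theorem are proved in Appendix~\ref{app:long}.

\begin{remark}[Hypotheses]
\citet{LZW26} also require that $c_0\ne0$ and that $\varepsilon_0$ has a sixth moment and a bounded continuous density. Then $X_0$ has a density, so Theorem~\ref{thm:long} contains their Theorems~4.1 and~4.2. In fact Assumption~\ref{ass:atom} follows from Assumption~\ref{ass:long} alone. By a theorem of \citet{Levy31}, an almost surely convergent sum of independent variables $Z_j$ can have an atom only if $\prod_j\sup_x\Prob(Z_j=x)>0$. For $Z_j=c_j\varepsilon_{-j}$, infinitely many of the factors equal $\sup_x\Prob(\varepsilon_0=x)<1$.
\end{remark}

The simulations of \citet{LZW26} suggest that the normalized mean squared error converges to the variance of the limit. Changing one inequality in our proof confirms this (Appendix~\ref{app:mse}).

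\begin{corollary}[Mean squared error]\label{cor:mse}
In Theorem~\ref{thm:short}, $\E e_n^2/\gamma\to\Omega_g/(2A)$. In Theorem~\ref{thm:long}, $\E[e_n^{(i)}e_n^{(j)}]/s_\gamma^2\to\Sigma^H_{ij}$.
\end{corollary}

\section{Conclusion}

To first order, the error of constant-step expectile SGD is an exponential moving average of the scores. This fact rests on contraction and ergodicity. The strength of the dependence matters only for the size and the law of the average. In particular, for the nonlinear long-memory inputs that \citet{LZW26} leave open, Proposition~\ref{prop:linear} reduces the problem to the study of the sum \eqref{eq:filter}, whether or not its limit is Gaussian. The argument is qualitative and concerns fixed levels. Rates of convergence, and levels that tend to $0$ or $1$, would need quantitative control of $\bar a_m-A$ and of the mass near the expectile.

\begin{thebibliography}{99}

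\bibitem[Billingsley(1995)]{Bill95}
P.~Billingsley. \emph{Probability and Measure}, 3rd ed. Wiley, 1995.

\bibitem[Bingham et~al.(1987)]{BGT87}
N.~H. Bingham, C.~M. Goldie, and J.~L. Teugels. \emph{Regular Variation}. Cambridge University Press, 1987.

\bibitem[Chandak et~al.(2026)]{CYOB26}
S.~Chandak, A.~K. Yadav, A.~\"Ozg\"ur, and N.~Bambos. Heavy-tailed and long-range dependent noise in stochastic approximation: A finite-time analysis. arXiv:2603.19648, 2026.

\bibitem[Gordin(1969)]{Gordin69}
M.~I. Gordin. The central limit theorem for stationary processes. \emph{Soviet Math. Dokl.}, 10:1174--1176, 1969.

\bibitem[Hairer et~al.(1993)]{HNW93}
E.~Hairer, S.~P. N{\o}rsett, and G.~Wanner. \emph{Solving Ordinary Differential Equations I: Nonstiff Problems}, 2nd ed. Springer, 1993.

\bibitem[Hannan(1979)]{Hannan79}
E.~J. Hannan. The central limit theorem for time series regression. \emph{Stochastic Process. Appl.}, 9:281--289, 1979.

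\bibitem[Ho and Hsing(1997)]{HH97}
H.-C. Ho and T.~Hsing. Limit theorems for functionals of moving averages. \emph{Ann. Probab.}, 25:1636--1669, 1997.

\bibitem[Kushner and Huang(1981)]{KH81}
H.~J. Kushner and H.~Huang. Asymptotic properties of stochastic approximations with constant coefficients. \emph{SIAM J. Control Optim.}, 19:87--105, 1981.

\bibitem[Kushner and Yin(2003)]{KY03}
H.~J. Kushner and G.~G. Yin. \emph{Stochastic Approximation and Recursive Algorithms and Applications}, 2nd ed. Springer, 2003.

\bibitem[Lee et~al.(2026)]{LZW26}
Y.~Lee, J.~Zummo, and W.~B. Wu. Limit theory for online expectile estimation under short and long range dependence. arXiv:2610.16030, 2026.

\bibitem[L\'evy(1931)]{Levy31}
P.~L\'evy. Sur les s\'eries dont les termes sont des variables \'eventuelles ind\'ependantes. \emph{Studia Math.}, 3:119--155, 1931.

\bibitem[Li and Wu(2026)]{LW26}
X.~Li and W.~B. Wu. Gaussian limits for SGD without stationary moments. arXiv:2610.05599, 2026.

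\bibitem[Newey and Powell(1987)]{NP87}
W.~K. Newey and J.~L. Powell. Asymmetric least squares estimation and testing. \emph{Econometrica}, 55:819--847, 1987.

\bibitem[Peligrad and Utev(2006)]{PU06}
M.~Peligrad and S.~Utev. Central limit theorem for stationary linear processes. \emph{Ann. Probab.}, 34:1608--1622, 2006.

\bibitem[Pipiras and Taqqu(2017)]{PT17}
V.~Pipiras and M.~S. Taqqu. \emph{Long-Range Dependence and Self-Similarity}. Cambridge University Press, 2017.

\bibitem[Seo(2026)]{Seo26}
J.~Seo. Sharp stationary Gaussian approximation for constant-stepsize SGD. arXiv:2609.39144, 2026.

\bibitem[Wu(2005)]{Wu05}
W.~B. Wu. Nonlinear system theory: Another look at dependence. \emph{Proc. Natl. Acad. Sci. USA}, 102:14150--14154, 2005.

\bibitem[Wu(2006)]{Wu06}
W.~B. Wu. Unit root testing for functionals of linear processes. \emph{Econometric Theory}, 22:1--14, 2006.

\bibitem[Wu(2011)]{Wu11}
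W.~B. Wu. Asymptotic theory for stationary processes. \emph{Stat. Interface}, 4:207--226, 2011.

\bibitem[Zhang and Xie(2026)]{ZX26}
Y.~Zhang and Q.~Xie. Steady-state convergence of stochastic approximation. arXiv:2609.14922, 2026.

\end{thebibliography}

\clearpage
\appendix
\section*{Appendix}

Let $P_tZ:=\E[Z\mid\F_t]-\E[Z\mid\F_{t-1}]$. The $P_t$ are mutually orthogonal projections in $L^2$. Since $\bigcap_t\F_t$ is trivial, every centered $\F_t$-measurable $Z\in L^2$ equals $\sum_{k\ge0}P_{t-k}Z$. We use the mean ergodic theorem and the following textbook facts.

\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item\label{f:clt} \emph{Martingale central limit theorem.} Let $(D_t)$ be stationary square-integrable martingale differences for $(\F_t)$. Let $b=b(\gamma)$ be deterministic sequences with $|b|_2=O(1)$ and $|b|_\infty\to0$. If $\sum_{i\ge0}b_i^2\,\E[D_{-i}^2\mid\F_{-i-1}]$ converges in $L^1$ to a constant $\sigma^2$, then $\sum_{i\ge0}b_iD_{-i}\Rightarrow\N(0,\sigma^2)$.

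This is trivial for $\sigma=0$. For $\sigma>0$, drop a tail of vanishing $L^2$ norm and apply \citet[Theorem~35.12]{Bill95}. The Lindeberg sum at threshold $\delta$ is at most $|b|_2^2\,\E[D_0^2\1(|b|_\infty|D_0|\ge\delta)]\to0$.

\item\label{f:cov} \emph{Autocovariances} \citep[Section~2.2]{PT17}. Under Assumption~\ref{ass:long}, as $h\to\infty$,
\[
r(h):=\Cov(X_0,X_h)\sim C_\beta\,h^{2H-2}\ell(h)^2,\qquad C_\beta:=\int_0^\infty x^{-\beta}(1+x)^{-\beta}\,dx.
\]

\item\label{f:abel} \emph{Karamata's Abelian theorem} \citep[Proposition~1.5.8 and Corollary~1.7.3]{BGT87}. Suppose $u_h\sim h^{\alpha-1}\ell_1(h)$ as $h\to\infty$, with $\alpha>0$ and $\ell_1$ positive and slowly varying. Then $\sum_{h\ge0}u_h(1-x)^h\sim\Gamma(\alpha)x^{-\alpha}\ell_1(1/x)$ as $x\downarrow0$.
\end{enumerate}

\section{Proof for the Linear Representation}\label{app:linear}

\begin{proof}[Proof of Proposition~\ref{prop:linear}]
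Let $K:=\limsup\|y_0\|_2/v<\infty$, and fix an integer $m\ge1$. The constants implicit in $O(\cdot)$ may depend on $m$.

\textbf{Step 1: The error over one block.}
Start SGD from the filter: let $z_0:=y_0$ and $z_t:=F_t(z_{t-1})$. By \eqref{eq:contraction} and the hypothesis on $y_0$, the variables $e_t$, $z_t$ and $y_t$ with $0\le t\le m$ stay bounded in $L^2$ as $\gamma\downarrow0$. Each of the first $m$ increments of $z$ and of $y$ is therefore $O(\gamma)$ in $L^2$, and
\[
\|z_t-y_0\|_2+\|y_t-y_0\|_2=O(\gamma),\qquad 0\le t\le m.
\]
Subtracting the recursions for $z$ and $y$ gives
\[
z_m-y_m=-\gamma\sum_{t=1}^m\big[g(z_{t-1}-U_t)-g(-U_t)-Ay_{t-1}\big].
\]
Since $g$ is Lipschitz, replacing $z_{t-1}$ and $y_{t-1}$ by $y_0$ changes the right side by $O(\gamma^2)$ in $L^2$. Moreover $g(y_0-U_t)-g(-U_t)=\tilde a_ty_0$, where $\tilde a_t:=\int_0^1g'(uy_0-U_t)\,du\in[0,1]$. Hence
\begin{equation}\label{eq:block}
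\|z_m-y_m+m\gamma\,y_0Q\|_2=O(\gamma^2),\qquad Q:=\frac1m\sum_{t=1}^m\tilde a_t-A.
\end{equation}
On the event $|y_0|<|U_t|$ we have $\tilde a_t=a_t$. The probability of this event tends to one, because $y_0\to0$ in probability and $U_t\ne0$ almost surely. Thus $\|Q\|_2\to\|\bar a_m-A\|_2$. Using \eqref{eq:block}, the bound $\|y_0Q\|_1\le\|y_0\|_2\|Q\|_2$ and $\gamma=o(v)$, we obtain
\begin{equation}\label{eq:local}
\limsup_{\gamma\downarrow0}\frac{\|z_m-y_m\|_1}{m\gamma v}\le K\|\bar a_m-A\|_2.
\end{equation}

\textbf{Step 2: Summing over blocks.}
Let $\Delta_t:=\|e_t-y_t\|_1$ and $\Phi_t:=F_{t+m}\circ\cdots\circ F_{t+1}$. For $t\ge0$,
\[
e_{t+m}-y_{t+m}=\big[\Phi_t(e_t)-\Phi_t(y_t)\big]+\big[\Phi_t(y_t)-y_{t+m}\big].
\]
The map $\Phi_t$ is $\rho^m$-Lipschitz by \eqref{eq:contraction}. The second bracket has the law of $z_m-y_m$, since $(U_t,y_t)$ is stationary. So $\Delta_{t+m}\le\rho^m\Delta_t+\|z_m-y_m\|_1$, and iteration yields
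\[
\Delta_n\le\rho^{n-m}\max_{0\le t<m}\Delta_t+\frac{\|z_m-y_m\|_1}{1-\rho^m}.
\]
The first term is $O(\rho^n)=o(v)$. In the second, $1-\rho^m\sim m\gamma\underline\tau$. By \eqref{eq:local},
\[
\limsup_{\gamma\downarrow0}\frac{\Delta_n}{v}\le\frac K{\underline\tau}\,\|\bar a_m-A\|_2.
\]
The left side does not depend on $m$. The right side tends to zero as $m\to\infty$ by the ergodic theorem.
\end{proof}

\section{Proofs for Short-Memory Processes}\label{app:short}

\subsection{Proof of Lemma~\ref{lem:short}}

\begin{proof}
\textbf{Step 1: The martingale.}
Let $p_k:=\|P_0\xi_k\|_2$. Since $P_0\xi_k=\E[\xi_k-g(\theta_\tau^*-X_k^{\{0\}})\mid\F_0]$ and $g$ is $1$-Lipschitz, $p_k\le\delta_{X,2}(k)$. Thus $\sum_kp_k<\infty$, and
\[
D_t:=\sum_{k\ge0}P_t\xi_{t+k}
\]
defines stationary ergodic martingale differences in $L^2$. For $h\ge0$, orthogonality and stationarity give $\Cov(\xi_0,\xi_h)=\sum_{k\ge0}\E[P_0\xi_k\,P_0\xi_{k+h}]$. Summing over the lags of both signs, with absolute convergence,
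\[
\Omega_g=\sum_{k,l\ge0}\E[P_0\xi_k\,P_0\xi_l]=\E D_0^2.
\]

\textbf{Step 2: Approximation.}
Let $M:=-\sum_{i\ge0}w_iD_{-i}$. Substitute $\xi_{-j}=\sum_{k\ge0}P_{-j-k}\xi_{-j}$ in \eqref{eq:filter} and put $i=j+k$. This gives
\[
y_0-M=\sum_{k\ge0}\sum_{i\ge0}(w_i-w_{i-k})P_{-i}\xi_{k-i}.
\]
For fixed $k$, the variables $P_{-i}\xi_{k-i}$ are orthogonal with norm $p_k$, and $\sum_i(w_i-w_{i-k})^2=2(1-q^k)|w|_2^2$. By \eqref{eq:weights} and dominated convergence,
\[
\|y_0-M\|_2\le|w|_2\sum_{k\ge0}p_k\sqrt{2(1-q^k)}=o(\sqrt\gamma).
\]
It remains to prove the two limits with $M$ in place of $y_0$.

\textbf{Step 3: The limit.}
First, $\E M^2/\gamma=\Omega_g|w|_2^2/\gamma\to\Omega_g/(2A)$. Next let $V_t:=\E[D_t^2\mid\F_{t-1}]$. By the ergodic theorem, the Ces\`aro means of $V_0,V_{-1},\ldots$ converge to $\Omega_g$ in $L^1$, and hence so do the Abel means. Therefore
\[
\frac1\gamma\sum_{i\ge0}w_i^2V_{-i}=\frac{|w|_2^2}{\gamma}\,(1-q^2)\sum_{i\ge0}q^{2i}V_{-i}\to\frac{\Omega_g}{2A}\qquad\text{in }L^1.
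\]
Apply \ref{f:clt} with $b=-w/\sqrt\gamma$, for which $|b|_\infty=\sqrt\gamma$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:short}}

\begin{proof}
By Lemma~\ref{lem:short}, Proposition~\ref{prop:linear} applies with $v=\sqrt\gamma$, so $(e_n-y_n)/\sqrt\gamma\to0$ in $L^1$. Since $y_n$ has the law of $y_0$, the same lemma gives the limit. The stated condition on $n\gamma$ suffices because it implies $\rho^n\le e^{-n\gamma\underline\tau}\le\gamma^{\nu\underline\tau}$.
\end{proof}

\section{Proofs for Long-Memory Processes}\label{app:long}

\subsection{Proof of Lemma~\ref{lem:observations}}

\begin{proof}
\textbf{Step 1: Covariance of the limit.}
This step repeats a calculation of \citet{LZW26}. By scaling, $\int_\R(s-u)_+^{-\beta}(t-u)_+^{-\beta}\,du=C_\beta|s-t|^{2H-2}$. The centered Gaussian variables \eqref{eq:fbm} therefore satisfy
\[
\E\Big[\int f_1\,dB_H\int f_2\,dB_H\Big]=C_\beta\int_0^\infty\!\!\int_0^\infty f_1(s)f_2(t)|s-t|^{2H-2}\,ds\,dt.
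\]
The choice $f_1=f_2=\1_{[0,1]}$ gives $C_\beta=\sigma_H^2H(2H-1)$. For exponentials, integration over $s>t$ and over $s<t$ gives
\begin{equation}\label{eq:sigma}
\E[Y_iY_j]=C_\beta\Gamma(2H-1)\,\frac{A_iA_j(A_i^{1-2H}+A_j^{1-2H})}{A_i+A_j}=\Sigma_{ij}^H.
\end{equation}

\textbf{Step 2: Covariance of the filters.}
Grouping the terms by their lag,
\[
\E[L_iL_j]=\gamma^2A_iA_j\sum_{k,l\ge0}q_i^kq_j^l\,r(k-l)
=\frac{\gamma^2A_iA_j}{1-q_iq_j}\Big(\sum_{h\ge0}(q_i^h+q_j^h)\,r(h)-r(0)\Big).
\]
Here $1-q_iq_j\sim\gamma(A_i+A_j)$. By \ref{f:cov} and by \ref{f:abel} with $\alpha=2H-1$,
\[
\sum_{h\ge0}q_i^h\,r(h)\sim C_\beta\Gamma(2H-1)(\gamma A_i)^{1-2H}\ell(1/\gamma)^2\to\infty.
\]
Since $s_\gamma^2=\gamma^{2-2H}\ell(1/\gamma)^2$, comparison with \eqref{eq:sigma} shows that $\E[L_iL_j]/s_\gamma^2\to\Sigma_{ij}^H$.

\textbf{Step 3: Normality.}
For $\lambda\in\R^d$,
\[
\frac1{s_\gamma}\sum_{i=1}^d\lambda_iL_i=\sum_{k\ge0}b_k\varepsilon_{-k},\qquad b:=\frac1{s_\gamma}\sum_{i=1}^d\lambda_iA_i\,(w^{(i)}*c).
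\]
Step~2 gives $|b|_2^2\to\lambda^\top\Sigma^H\lambda$. Also $|w^{(i)}*c|_\infty\le|w^{(i)}|_2|c|_2=O(\sqrt\gamma)$, so $|b|_\infty\to0$ by \eqref{eq:scale}. Apply \ref{f:clt} with $D_t=\varepsilon_t$, and then the Cram\'er--Wold device.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:reduction}}

\begin{proof}
Let $\psi(x):=g(\theta_\tau^*-x)+Ax$, so that
\[
L-y_0=\sum_{j\ge0}w_j\psi(X_{-j}).
\]
The function $\psi$ is continuous and is affine on each side of $\theta_\tau^*$, with slope $\psi'(x):=A-g'(\theta_\tau^*-x)\in[-1,1]$. It satisfies $\E\psi(X_0)=\E\psi'(X_0)=0$. In this proof, put $p_k:=\|P_0\psi(X_k)\|_2$.

\textbf{Step 1: $p_k=o(c_k)$ as $k\to\infty$.}
The partial sum $T_k:=\sum_{0\le j<k}c_j\varepsilon_{k-j}$ is independent of $\F_0$. Define $R_k$ by
\begin{equation}\label{eq:expansion}
\psi(X_k)=\psi(X_k-c_k\varepsilon_0)+c_k\varepsilon_0\psi'(T_k)+R_k,
\end{equation}
and consider the event
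\[
E_k:=\big\{|X_k-\theta_\tau^*|\le|c_k\varepsilon_0|+|X_k-T_k|\big\}.
\]
The right side of this inequality tends to zero in $L^2$, while the left side has a fixed law with no atom at zero. Hence $\Prob(E_k)\to0$. Outside $E_k$, the points $X_k$, $X_k-c_k\varepsilon_0$ and $T_k$ lie strictly on the same side of $\theta_\tau^*$, so $R_k=0$ and $\psi'(T_k)=\psi'(X_k)$. It follows that
\[
|R_k|\le2|c_k\varepsilon_0|\1(E_k),\qquad |\E\psi'(T_k)|\le2\Prob(E_k).
\]
Now apply $P_0$ to \eqref{eq:expansion}. The first term on the right does not involve $\varepsilon_0$, so its projection is zero. The projection of the second is $c_k\varepsilon_0\,\E\psi'(T_k)$. Since $\varepsilon_0^2$ is integrable,
\[
p_k\le2|c_k|\big(\Prob(E_k)+\|\varepsilon_0\1(E_k)\|_2\big)=o(c_k).
\]

\textbf{Step 2: Summation.}
By stationarity and the triangle inequality, $\|P_{-i}(L-y_0)\|_2\le(w*p)_i$ for $i\ge0$. Orthogonality then gives $\|L-y_0\|_2\le|w*p|_2$. Fix $\delta>0$. As $c_k$ is eventually positive, Step~1 shows that the sequence $f:=(p-\delta c)_+$ has finite support. From $0\le w*p\le\delta\,w*c+w*f$ we get
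\[
\|L-y_0\|_2\le\delta|w*c|_2+|f|_1|w|_2=\frac\delta A\|L\|_2+O(\sqrt\gamma).
\]
By Lemma~\ref{lem:observations}, $\|L\|_2=O(s_\gamma)$. Divide by $s_\gamma$, let $\gamma\downarrow0$ using \eqref{eq:scale}, and then let $\delta\downarrow0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:long}}

\begin{proof}
Lemmas~\ref{lem:observations} and~\ref{lem:reduction} give $\|y_0^{(i)}\|_2=O(s_\gamma)$ and $(y_0^{(i)}/s_\gamma)_{i\le d}\Rightarrow(Y_i)_{i\le d}$. By \eqref{eq:scale}, Proposition~\ref{prop:linear} applies at each level with $v=s_\gamma$, so $(e_n^{(i)}-y_n^{(i)})/s_\gamma\to0$ in $L^1$. The vector $(y_n^{(i)})_{i\le d}$ has the law of $(y_0^{(i)})_{i\le d}$, and the limit follows. The stated condition on $n\gamma$ suffices because it implies $\rho_i^n\le\gamma^{\nu\underline\tau_i}$, and $\ell$ is slowly varying.
\end{proof}

\section{Proof for the Mean Squared Error}\label{app:mse}

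\begin{proof}[Proof of Corollary~\ref{cor:mse}]
Let $v=\sqrt\gamma$ or $v=s_\gamma$, according to the regime. Lemmas~\ref{lem:short}, \ref{lem:observations} and~\ref{lem:reduction} give the stated limits with $y_n$ in place of $e_n$. It therefore suffices to show that $\|e_n-y_n\|_2=o(v)$ at each level. The variable $y_0/v$ converges in law, and its second moment converges to that of the limit. Hence
\[
\kappa(N):=\limsup_{\gamma\downarrow0}\frac{\|y_0\1(|y_0|>Nv)\|_2}{v}\to0\qquad\text{as }N\to\infty.
\]
Since $|Q|\le1$, we have $\|y_0Q\|_2\le Nv\|Q\|_2+\|y_0\1(|y_0|>Nv)\|_2$. Use this bound after \eqref{eq:block} in place of the Cauchy--Schwarz inequality, and carry out Step~2 of Appendix~\ref{app:linear} in $L^2$. The result is
\[
\limsup_{\gamma\downarrow0}\frac{\|e_n-y_n\|_2}{v}\le\frac{N\|\bar a_m-A\|_2+\kappa(N)}{\underline\tau}.
\]
Let $m\to\infty$ and then $N\to\infty$.
\end{proof}

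\end{document}
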